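# Curvature-Free Saddle-Point Escape in Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Most guarantees for escaping a saddle point require a direction of negative curvature. The saddles that delay feature learning often have none. For a single-index target of information exponent $k\ge3$, the loss does not depend on the hidden direction up to order $k-1$, and online SGD needs about $d^{k-1}$ samples. We prove that Muon passes this obstruction on the ordinary square loss, using each sample once. When the batch is small compared with the width, orthogonalization replaces each residual by its sign. Muon therefore follows the absolute loss, whose Hessian can detect the hidden direction.

For a two-layer network with small initialization and suitable output bias, momentum-free Muon makes that direction the dominant singular vector in a number of steps independent of $d$. With a two-phase schedule it aligns almost every neuron after $\operatorname{polylog}(d)$ steps and $d\operatorname{polylog}(d)$ samples. The result covers every nonconstant polynomial link and allows labels of infinite mean. In the small-output limit, which the result also covers, every optimizer that updates neurons separately, including AdamW, needs $\Omega(d^{1-1/(k-1)})$ steps at all batch sizes up to $d$.

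## 1 Introduction

Large neural networks can spend long periods on plateaus before their weights acquire useful features. The standard model of this delay is the single-index problem, in which the label depends on a Gaussian input $x\in\mathbb R^d$ through one projection $\theta^\top x$. The length of the plateau is governed by the information exponent $k$, the degree of the first nonconstant Hermite polynomial that correlates with the label [1].

Classical escape theorems show that noise carries gradient descent away from a saddle whose Hessian has a negative eigenvalue [2, 3]. They do not help when $k\ge3$, because the Hessian at the origin then carries no information about $\theta$. Online SGD needs about $d^{k-1}$ samples [1], and lower bounds for correlational statistical queries place a barrier near $d^{k/2}$ [4].

Muon [5, 6] replaces a gradient matrix by its polar factor. Long, Gu and Xie [7] proposed that this nonlinearity lets it leave very flat saddles in dimension-free time. In their picture Muon first locks onto a signal subspace, while AdamW remains trapped for polynomially many steps. Their model assumes a direction of negative curvature and treats the noise as an additive matrix. It counts exit from a Frobenius ball as escape, which a step of fixed length can achieve without finding the signal.

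We ask whether the proposed separation holds in a neural network, with real sampling noise, when no curvature points toward the signal and escape means learning it. It does, and the cause lies in the structure of the minibatch. Its gradient is a sum of rank-one terms. In a wide layer these terms are nearly orthogonal, so the polar factor normalizes them individually.

**Our Contributions.**

**(1) Muon changes the loss (Theorem 1).** We prove a deterministic bound comparing the polar factor of a minibatch gradient with the gradient of the absolute loss. It involves neither the dimension nor a spectral gap, and it allows a common spike of any size.

**(2) Dimension-free locking and polylogarithmic escape (Theorem 2, Corollary 1).** One-pass Muon locks onto $\theta$ in $O(1)$ steps with $O(d)$ samples. It aligns its neurons in $\operatorname{polylog}(d)$ steps with $d\operatorname{polylog}(d)$ samples. The power of $d$ does not depend on the information exponent.

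**(3) All neuron-wise optimizers are trapped (Theorem 3).** In the small-output limit they need polynomially many steps, even with unlimited memory and computation and a few globally shared bits per step.

## 2 Related Work

**Beyond the Information Exponent.** Transforming the labels lets spectral methods succeed with nearly linear sample size [8, 9, 10]. The generative exponent describes the limits of this idea [11]. Gradient methods obtain such transformations by reusing batches [12, 13, 14], through large layer-wise learning rates [15], or from a different loss, such as the absolute loss [16]. The usefulness of a label transformation is therefore known. We show that Muon produces one from a single aggregated square-loss gradient, with batches as large as a constant fraction of $d$.

**Dynamics of Muon.** For matrix factorization, Muon has condition-number-free guarantees [17] and avoids slow saddle-to-saddle dynamics [18]. Kumar [19] studies feature learning by polar updates while the loss stays flat. Paquette et al. [20] use random matrix theory to analyze minibatch Muon on least squares in the proportional regime, and [21, 22] study its mean response under gradient noise. Its equalizing effect on orthogonal associative memories appears in [23]. To our knowledge, none of these works gives a guarantee beyond the information exponent.

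**Matrix Perturbation and Query Lower Bounds.** The stability of the polar factor under multiplicative perturbations goes back to Li [24]. Theorem 1 is a directional bound of that type, derived from the standard integral formula [25]. Our lower bound tracks how much of $\theta$ lies in the span of the observed vectors, following the potential method for PCA in [26]. The description in two phases comes from [7], but our proofs use no result of that paper.

## 3 Theoretical Results

Section 3.1 states the model and the guarantees. Section 3.2 explains the arguments, and the appendices give the proofs.

### 3.1 Main Theoretical Guarantees

Let $x\sim N(0,I_d)$, let $\theta$ be a unit vector, and put $z=\theta^\top x$. The conditional law of the label $y$ depends on $x$ only through $z$. The law of $(z,y)$ does not depend on $d$. We train the matrix $W\in\mathbb R^{d\times d}$, with rows $w_j$, in
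$$f_W(x)=b+\frac{\alpha}{d}\sum_{j=1}^d\sigma(w_j^\top x),\qquad L(W)=\tfrac12\,\mathbb E\,(y-f_W(x))^2 .$$
Up to a positive factor, the negative gradient on a batch of size $B$ is
$$G=\sum_{i=1}^B\bigl(y_i-f_W(x_i)\bigr)\,\sigma'(Wx_i)\,x_i^\top. \tag{1}$$
We allow any $\alpha\in[0,1]$ in (1). The case $\alpha=0$ is the small-output limit, also called the correlation loss.

Write $\|\cdot\|$ for the Euclidean or operator norm, $\rho(W)=\|W\|_F/\sqrt d$, and $Q=I-\theta\theta^\top$. The matrix $\operatorname{polar}(G)$ is obtained by replacing every nonzero singular value of $G$ by one.

> **Algorithm 1: One-pass Muon with parameters $(\varepsilon,b)$.** Set $B=\lceil\varepsilon^6d\rceil$ and $h=\varepsilon^4$. At step $t$:
> 1. Draw $B$ fresh samples and form $G_t$ by (1).
> 2. Compute $O_t$ with $\|O_t-\operatorname{polar}(G_t)\|\le1/d$.
> 3. Set $W_{t+1}=W_t+\eta_tO_t$, where $\eta_t=h\,\rho(W_t)$.

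The step size is a fixed fraction of the weight scale, as in layer-wise rate scaling [27].

**Assumption 1 (Activation, Label Range, and Sign Statistics).**

**Activation.** The function $\sigma$ is $C^3$, with $\sigma(0)=\sigma'(0)=0$ and $\omega:=\sigma''(0)\in\{\pm1\}$.

**Label Range.** There are biases $b_1,b_2$, possibly equal, and $K\ge1$ such that, for both biases, the residual $r=\omega(y-b)$ satisfies
$$\mathbb P\bigl(|r|\notin[1/\lambda,\lambda]\bigr)\le K\lambda^{-1/K}\qquad(\lambda\ge1).$$

**Sign Statistics.** Put $\beta_0(b)=\mathbb E\operatorname{sgn}(r)$ and $\beta(b)=\mathbb E[\operatorname{sgn}(r)(z^2-1)]$. Then $\beta(b_1)>0$ and $\beta_0(b_2)<0$.

Throughout, $c,C>0$ may depend on $\sigma$, $b_1$, $b_2$, $K$ and the law of $(z,y)$, but not on $d$. We take $d$ sufficiently large.

**Theorem 1 (Orthogonalization Discards the Size of the Residuals).** *Let $U,V$ have $B$ columns, and let $D=\operatorname{diag}(r_1,\dots,r_B)$ be invertible. Suppose that, for some $\delta\le1/4$ and $v\in\mathbb R^B$,*
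$$\|V^\top V-I\|\le\delta,\qquad U^\top U=\Gamma+vv^\top,\qquad\|\Gamma-I\|\le\delta .$$
*Fix $\lambda\ge2$. Let $J$ be diagonal with entries $J_i=\mathbf 1\{|r_i|\notin[1/\lambda,\lambda]\}$, and let $\Psi_s=D^2(D^2+s^2)^{-1}$. For all vectors $p,q$, with $\hat p=U^\top p$ and $\hat q=V^\top q$,*
$$\begin{aligned}&\bigl|p^\top\bigl(\operatorname{polar}(UDV^\top)-U\operatorname{sgn}(D)V^\top\bigr)q\bigr|\\&\quad\le C\Bigl[(\delta\log\lambda+\lambda^{-1})\|\hat p\|\|\hat q\|+\|J\hat p\|\|\hat q\|+\|\hat p\|\|J\hat q\|+\Xi(\hat p,v)\|\hat q\|\Bigr].\end{aligned}$$
*Here $C$ is absolute, $\Xi(\hat p,0)=0$, and otherwise*
$$\Xi(\hat p,v)=\int_{\lambda^{-2}}^{\lambda^2}\frac{|\hat p^\top\Psi_sv|}{\|\Psi_s^{1/2}v\|}\,\frac{ds}{s}.$$

**Remark 1 (The Implicit Loss).** The minibatch gradient of a dense layer in a scalar-output network has the form $UDV^\top$. The columns of $U$ are backpropagated signals, those of $V$ are inputs, and $D$ holds the residuals. Replacing $D$ by $\operatorname{sgn}(D)$ gives the gradient of the absolute loss. In our model, the Hessian of that loss at $W=0$ acts on each row as $-\alpha\Lambda/d$, where
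$$\Lambda=\mathbb E[\operatorname{sgn}(r)\,xx^\top]=\beta_0I+\beta\,\theta\theta^\top. \tag{2}$$
This is the matrix estimated by the spectral methods of [8, 9] with a threshold as preprocessing.

**Definition 1 (Locking and Escape).** The lock ratio and the mean neuron alignment are
$$\nu(W)=\frac{\|WQ\|}{\|W\theta\|},\qquad \operatorname{Align}(W)=\frac1d\sum_{j=1}^d\frac{(w_j^\top\theta)^2}{\|w_j\|^2},$$
where a zero row contributes zero. The escape time is $\tau_{\rm esc}=\inf\{t:\operatorname{Align}(W_t)\ge1/2\}$.

The sine of the angle between $\theta$ and the top right singular vector of $W$ is at most $\nu(W)$. At random initialization the alignment is about $1/d$.

**Theorem 2 (Dimension-Free Locking and Polylogarithmic Escape).** *Suppose Assumption 1 holds. Let $W_0$ have independent $N(0,\varrho^2/d)$ entries with $0<\varrho\le d^{-3K-4}$, and put $u_\star=W_0\theta/\|W_0\theta\|$.*

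***Phase I (Locking).*** *Let $10\le R\le d^{c}$, and run Algorithm 1 with $\varepsilon=cR^{-3}$ and $b=b_1$. There is a deterministic $T_1\le CR^{31}$ such that, with probability at least $1-C/d$,*
$$\nu(W_{T_1})\le4/R .$$

***Phase II (Escape).*** *Take $R$ to be a sufficiently large fixed power of $\log d$. After Phase I, continue with $\varepsilon=c(\log d)^{-3}$ and $b=b_2$. With probability at least $1-C/d$, there is a time $t\le(\log d)^C$ at which*
$$\Bigl\|\frac{W_t}{\|W_t\|_F}-u_\star\theta^\top\Bigr\|_F\le\frac{4}{\log^2d},\qquad \operatorname{Align}(W_t)\ge1-\frac{C}{\log d}.$$
*In particular, $\tau_{\rm esc}\le(\log d)^C$, and escape uses at most $d(\log d)^C$ samples.*

**Corollary 1 (Links of Any Information Exponent).** *Suppose that $\mathbb E|y|^a<\infty$ for some $a>0$, and that $\mathbb E[z^2\mid y]$ is not almost surely $1$. Let $\sigma$ satisfy the activation condition. Then Assumption 1 holds for one of $\pm\sigma$ and almost every $(b_1,b_2)$ in some open rectangle, so Theorem 2 applies. If $y$ is a nonconstant polynomial of $z$, one can take $b_1=b_2$.*

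For models symmetric under $z\mapsto-z$, the condition on $\mathbb E[z^2\mid y]$ says exactly that the generative exponent is two. When it fails, that exponent is at least four, and the statistical-query and low-degree lower bounds of [11] are at least quadratic in $d$. Among symmetric models with a fractional moment, Muon thus reaches nearly linear sample size wherever those lower bounds permit it.

Call an optimizer *neuron-wise with $\ell$ shared bits* if row $j$ of $W_t$ is a measurable function of the following:

- a seed independent of $\theta$ and the data, which includes $W_0$;
- row $j$ of each of $G_0,\dots,G_{t-1}$;
- one $\ell$-bit message from each earlier step, which may depend on the seed, on all data drawn up to that step, and even on $\theta$.

SGD with momentum, signSGD, Lion, Adam and AdamW have $\ell=0$. The messages cover global clipping and the step-size rule of Algorithm 1, when the shared norms are held to $\ell$ bits.

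**Theorem 3 (Dimensional Trapping of Neuron-Wise Optimizers).** *Suppose Assumption 1 holds, $\alpha=0$, and $\theta$ is uniform on the sphere. Assume that $\mathbb Ey^4<\infty$ and $\mathbb E[y\,\mathrm{He}_j(z)]=0$ for $1\le j<k$, where $k\ge3$. Assume also that $\|\sigma'(az)\|_{L^8}\le K\|\sigma'(az)\|_{L^2}$ for all $a>0$.*

*Consider any neuron-wise optimizer with $\ell$ shared bits, run on fresh batches of prescribed sizes at most $B$, with prescribed biases in $\{b_1,b_2\}$. For every $\varphi\in(0,1)$ with $B\varphi^{k-1}\le1$,*
$$\mathbb E\max_{t\le T}\operatorname{Align}(W_t)\le\varphi+C_k\,\frac{(1+\ell)(T+1)}{\varphi d}.$$
*For $B\le d$, escape with probability at least $1/2$ therefore requires $T+1\ge c_k\,d^{1-1/(k-1)}/(1+\ell)$.*

The added condition on $\sigma$ holds for every polynomial, for $\cos(\cdot)-1$ and for $\log\cosh$. Theorem 2 includes $\alpha=0$ and uses batches smaller than $d$, so the two theorems compare optimizers on the same problem.

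### 3.2 Technical Overview of the Escape Dynamics

**Phase I: Power Iteration on the Implicit Loss.** Near the origin, $G$ is close to $W\sum_ir_ix_ix_i^\top$. When $k\ge3$, the mean of this sum is a multiple of the identity. By Theorem 1, Muon instead responds to $\sum_i\operatorname{sgn}(r_i)x_ix_i^\top$. Its drift is $W\mapsto W(I+hB\Lambda/d)$, which amplifies $\theta$ at a rate independent of $d$.

**Phase II: Contraction of the Bulk.** A dominant singular vector does not yet align individual neurons, since the other $d-1$ directions still hold most of the Frobenius norm. The condition $\beta_0<0$ contracts these directions geometrically. The step size shrinks with them and stays far below the spike, which therefore barely moves.

**Controlling the Spike with a Resolvent.** In Phase II the backpropagated signals are nearly parallel, and ordinary perturbation bounds fail. We write the polar factor as an integral of resolvents and remove the common component exactly. The remaining error $\Xi$ does not depend on the size of that component. Along bulk directions it is an integral of conditionally Gaussian terms of order $d^{-1/2}$.

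**The Limit on a Single Neuron.** Whatever the batch size, one row of the gradient is an isotropic Gaussian vector outside the plane of $w_j$ and $\theta$. While the overlap is small, each such vector reveals only an $O(1/d)$ fraction of $\theta$.

## 4 Example: A Saddle with Zero Hessian

Take $y=\mathrm{He}_4(z)=z^4-6z^2+3$, $\sigma=\cos(\cdot)-1$, $\alpha=1$ and $b_1=b_2=0$. The derivatives of $L$ of orders one, two and three vanish at $W=0$. If every row equals $t\theta$, then $L-L(0)=-5t^4/8+O(t^6)$. If every row equals $te$ for a unit vector $e\perp\theta$, then $L-L(0)=3t^4/8+O(t^6)$. The origin is thus a saddle with no curvature.

Here $r=-\mathrm{He}_4(z)$ is positive exactly when $3-\sqrt6<z^2<3+\sqrt6$. This gives $\beta_0\approx-0.123$ and $\beta\approx0.655$, so Assumption 1 holds with the bias at the label mean. By (2), the same point is a strict saddle of the absolute loss.

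The matrix found in Theorem 2 is a descent direction for the original loss. Put $\widehat W=\sqrt d\,W_t/\|W_t\|_F$. Since $\sigma$ is Lipschitz, $f_{\widehat W}$ is within $4/\log^2d$ in $L^2$ of $d^{-1}\sum_j\cos(\sqrt d\,u_{\star j}z)-1$. By the law of large numbers, this tends to $e^{-z^2/2}-1$. Hence, in probability,
$$L(\widehat W)-L(0)\longrightarrow-\frac{3}{2^{5/2}}+\frac12\Bigl(\frac1{\sqrt3}-\sqrt2+1\Bigr)<-0.44 .$$
For the same link and activation at $\alpha=0$, Muon escapes in $\operatorname{polylog}(d)$ steps, while AdamW needs $\Omega(d^{2/3})$ steps at every batch size up to $d$.

## 5 Limitations and Open Problems

**Momentum and Newton–Schulz Depth:** We analyze Muon without momentum. On the event used in the proof, the nonzero singular values of each gradient lie within a factor $d^C$ of one another. Thus $O(\log d)$ iterations of the classical Newton–Schulz map give the required accuracy. The fixed five-step polynomial is not covered.

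**Initialization and Schedule:** We use small initial weights, a bias suited to the link, and one increase in batch size. The weights stay small, so lowering the loss by a constant requires a final rescaling, as in Section 4. The exponents are large and have not been optimized, so the bounds make no prediction at practical widths.

**Scope of the Lower Bound:** Theorem 3 concerns $\alpha=0$. For $\alpha>0$, neurons can communicate through the network output. The theorem counts steps, and it does not exclude recovering $\theta$ by processing all rows jointly afterwards.

## 6 Conclusion

In a wide layer with a sufficiently small ratio of batch size to width, orthogonalization changes the objective that the weights follow. A saddle with zero Hessian for the square loss can then be a strict saddle for Muon. This yields locking in a dimension-free number of steps, feature learning with nearly linear sample size at any information exponent, and a superpolynomial separation in steps from neuron-wise optimizers.

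## References

[1] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.

[2] R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. COLT, 2015.

[3] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.

[4] A. Damian, J. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.

[5] K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. 2024.

[6] J. Liu et al. Muon is scalable for LLM training. 2025.

[7] Y. Long, Y. Gu, Z. Xie. Dimension-free saddle-point escape in Muon. arXiv:2605.09331.

[8] Y. Lu, G. Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. Information and Inference, 2020.

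[9] M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. Found. Comput. Math., 2019.

[10] S. Chen, R. Meka. Learning polynomials in few relevant dimensions. COLT, 2020.

[11] A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.

[12] Y. Dandi et al. The benefits of reusing batches for gradient descent in two-layer networks. ICML, 2024.

[13] J. Lee, K. Oko, T. Suzuki, D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. NeurIPS, 2024.

[14] L. Arnaboldi et al. Repetita iuvant: data repetition allows SGD to learn high-dimensional multi-index functions. 2024.

[15] K. Tsiolis, A. Mousavi-Hosseini, M. Erdogdu. From information to generative exponent: learning rate induces phase transitions in SGD. 2025.

[16] N. Joshi, T. Misiakiewicz, N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. NeurIPS, 2024.

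[17] J. Ma, Y. Huang, Y. Chi, Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474.

[18] M. Rhee, J. Simon, D. Karkada. Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509.

[19] A. Kumar. Can representation learning decouple from loss minimization? Polar updates have an answer. arXiv:2609.36240.

[20] E. Paquette et al. Phases of Muon: when Muon eclipses SignSGD. arXiv:2605.09552.

[21] X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861.

[22] X. Chen, B. Li, L. Wang, P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728.

[23] S. Wang et al. Muon outperforms Adam in tail-end associative memory learning. 2025.

[24] R.-C. Li. Relative perturbation bounds for the unitary polar factor. BIT, 1997.

[25] N. Higham. *Functions of Matrices.* SIAM, 2008.

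[26] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[27] Y. You, I. Gitman, B. Ginsburg. Large batch training of convolutional networks. 2017.

[28] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## A Proof of Theorem 1: The Implicit Loss

Put $G=UDV^\top$, $\Gamma_U=U^\top U$, $\Gamma_V=V^\top V$ and $\mathcal R_s=(G^\top G+s^2)^{-1}$. The matrix $G$ has rank $B$. Let $\Pi_U,\Pi_V$ project onto the ranges of $U,V$, which are its column and row spaces. The singular value decomposition gives
$$\operatorname{polar}(G)=\frac2\pi\int_0^\infty G\mathcal R_s\,ds,\qquad \operatorname{sgn}(D)=\frac2\pi\int_0^\infty D(D^2+s^2)^{-1}ds. \tag{3}$$

**Step 1: Reduction to Sample Space.** Let $H_s=D\Gamma_UD+s^2\Gamma_V^{-1}$ and $q'=\Gamma_V^{-1}\hat q$. From $(G^\top G+s^2)V=VH_s\Gamma_V$ and $\Pi_Vq=Vq'$ we obtain
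$$p^\top G\mathcal R_sq=\hat p^\top DH_s^{-1}q',\quad p^\top G\mathcal R_sG^\top p=\hat p^\top DH_s^{-1}D\hat p,\quad q^\top\Pi_V\mathcal R_s\Pi_Vq=q'^\top H_s^{-1}q'.$$
The hypotheses give
$$H_s\succeq\tfrac12(D^2+s^2),\quad \|q'-\hat q\|\le2\delta\|\hat q\|,\quad \|\Pi_Up\|\le2\|\hat p\|,\quad \|\Pi_Vq\|\le2\|\hat q\|.$$

**Step 2: The Two Ends of the Integral.** We use $\frac2\pi\arctan(x/y)\le x/\sqrt{x^2+y^2}$ for $x,y>0$. Put $s_0=\lambda^{-2}$ and $s_1=\lambda^2$. Integrating in the singular basis and applying Cauchy–Schwarz,
$$\begin{aligned}\Bigl|\frac2\pi\int_0^{s_0}p^\top G\mathcal R_sq\,ds\Bigr|&\le\|\Pi_Up\|\,s_0\,(q'^\top H_{s_0}^{-1}q')^{1/2}\\&\le C\|\hat p\|\bigl((\delta+\lambda^{-1})\|\hat q\|+\|J\hat q\|\bigr).\end{aligned}$$
The last step holds because $s_0/\sqrt{r_i^2+s_0^2}\le\min\{1,\lambda^{-1}+J_i\}$. Likewise $|r_i|/\sqrt{r_i^2+s_1^2}\le\lambda^{-1}+J_i$, so
$$\Bigl|\frac2\pi\int_{s_1}^\infty p^\top G\mathcal R_sq\,ds\Bigr|\le(\hat p^\top DH_{s_1}^{-1}D\hat p)^{1/2}\|\Pi_Vq\|\le C\bigl(\lambda^{-1}\|\hat p\|+\|J\hat p\|\bigr)\|\hat q\|.$$
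The ends of the second integral in (3), tested against $\hat p$ and $\hat q$, obey the same bounds. They are the case $U=V=I$.

**Step 3: The Middle Range.** Let $M_s=D\Gamma D+s^2\Gamma_V^{-1}$. It lies between $(1-2\delta)(D^2+s^2)$ and $(1+2\delta)(D^2+s^2)$. Hence
$$M_s^{-1}=(D^2+s^2)^{-1/2}(I+F_s)(D^2+s^2)^{-1/2},\qquad\|F_s\|\le4\delta. \tag{4}$$
It follows that
$$\bigl|\hat p^\top DM_s^{-1}q'-\hat p^\top D(D^2+s^2)^{-1}\hat q\bigr|\le C\delta\|\hat p\|\|\hat q\|/s .$$
If $v=0$, then $H_s=M_s$. Otherwise $H_s=M_s+(Dv)(Dv)^\top$. Put $g=v^\top DM_s^{-1}Dv\ge\frac23\|\Psi_s^{1/2}v\|^2$. The Sherman–Morrison formula gives
$$\bigl|\hat p^\top D(H_s^{-1}-M_s^{-1})q'\bigr|=\frac{|\hat p^\top DM_s^{-1}Dv|\;|v^\top DM_s^{-1}q'|}{1+g}.$$
By (4), the first factor in the numerator is at most $|\hat p^\top\Psi_sv|+4\delta\|\hat p\|\|\Psi_s^{1/2}v\|$. By Cauchy–Schwarz, the second is at most $C\sqrt g\,\|\hat q\|/s$. The quotient is therefore at most
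$$\frac{C\|\hat q\|}{s}\Bigl(\frac{|\hat p^\top\Psi_sv|}{\|\Psi_s^{1/2}v\|}+\delta\|\hat p\|\Bigr).$$
Integrate over $[s_0,s_1]$ and add Step 2. ∎

## B Formal Lemma and Proofs of the Escape Guarantees

### B.1 The Accumulated Drift

We use three standard facts [28].

- **Hanson–Wright.** For $g\sim N(0,I)$, we have $|g^\top Mg-\operatorname{tr}M|\le C(\|M\|_F\sqrt x+\|M\|x)$ with probability at least $1-2e^{-x}$.
- **Exponential moments.** If $\|\xi\|_{\psi_1}\le m$, then $\mathbb Ee^{a\xi}\le\exp(a\mathbb E\xi+Ca^2m^2)$ for $|a|\le c/m$.
- **Nets.** The sphere in $\mathbb R^n$ has a $1/4$-net of size at most $9^n$. Computing an operator norm on such nets loses at most a factor of two.

Fix $b\in\{b_1,b_2\}$ and $\varepsilon\in[d^{-1/100},c]$. Let $\Lambda$ be as in (2), and put
$$\gamma=B/d,\qquad\lambda=(K/\varepsilon^4)^K,\qquad\nu_0=\varepsilon^{11}\lambda^{-3}.$$
Then $\varepsilon^6\le\gamma\le2\varepsilon^6$, $\log^2\lambda\le C/\varepsilon$, and $\mathbb P(|r|\notin[1/\lambda,\lambda])\le\varepsilon^4$.

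Let $\mathcal F_t$ contain everything before batch $t$. In the *free* case set $P_t=I$. In the *locked* case set $P_t=I-u_tu_t^\top$, where $u_t=W_t\theta/\|W_t\theta\|$. In both cases put
$$Z_t=P_tW_t,\qquad A_t=Z_t/\rho(Z_t).$$

**Lemma 1 (Muon Follows the Absolute Loss).** *Let $1\le\kappa\le1/\varepsilon$. Let $\tau\le T\le d$ be a stopping time such that, for $t<\tau$,*
$$\|A_t\|\le\kappa,\qquad\|W_t\|\le\min\{d\rho(Z_t),\,d^{-3K-3}\}.$$
*In the locked case assume also that $\nu(W_t)\le\nu_0$ for $t<\tau$. Let $N_t$ be $\mathcal F_t$-measurable matrices with $\|N_t\|\le1$ for $t<\tau$. With probability at least $1-C/d$,*
$$\max_{n\le\tau}\Bigl\|\sum_{t<n}(P_tO_t-\gamma A_t\Lambda)N_t\Bigr\|\le C\kappa\,(\varepsilon\gamma T+\varepsilon^{-3}).$$

*Proof.* Consider a step $t<\tau$ and drop its index. Let $V=d^{-1/2}[x_1,\dots,x_B]$, $D=\operatorname{diag}(r_i)$, $\rho=\rho(Z)$ and $v_0=V^\top\theta$.

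**Step 1: A Good Event.** For a unit vector $e\in\mathbb R^B$, the vector $Ve$ has law $N(0,I/d)$ given $\mathcal F_t$. Also $\|A\|_F^2=d$ and $\|A^\top A\|_F\le\kappa\sqrt d$. Hanson–Wright and a net in $\mathbb R^B$ give
$$\|V^\top V-I\|+\|V^\top A^\top AV-I\|\le C(\kappa\sqrt\gamma+\kappa^2\gamma)\le C\varepsilon^2$$
outside an event of probability $Ce^{-cB}$. Bernstein's inequality gives $\|(I-J)v_0\|^2\ge\gamma/2$ with the same failure bound. Each $|r_i|$ lies in $[d^{-3K},d^{3K}]$ except with probability $Kd^{-3}$. All these statements hold at all steps with probability at least $1-C/d$. Steps 2 and 3 take place on this event.

**Step 2: Factoring the Gradient.** Let $U$ have columns
$$U_i=\frac{\omega\,\sigma'(Wx_i)}{\rho\sqrt d}\cdot\frac{y_i-f_W(x_i)}{y_i-b}.$$
Then $G=\rho d\,UDV^\top$ exactly. We have $\|x_i\|^2\le2d$, and Taylor's theorem gives
$$\|\omega\sigma'(Wx_i)-Wx_i\|+|f_W(x_i)-b|\le C\|Wx_i\|^2 .$$
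Since $\|Wx_i\|\le|r_i|$, we obtain $\|\rho\sqrt d\,U_i-Wx_i\|\le Cd\|W\|^2$. Consequently
$$\|U-WV/\rho\|\le Cd\|W\|^2/\rho\le1/d,\qquad\|PU-AV\|\le1/d .$$
Theorem 1 now applies with $\Gamma=(PU)^\top PU$ and $\delta=C\varepsilon^2$. We take $v=0$ in the free case and $v=U^\top u$ in the locked case.

**Step 3: A Pathwise Bound.** Fix unit vectors $p,q$, and apply Theorem 1 to $Pp$ and $Nq$. Put $\tilde p=V^\top A^\top p$ and $\hat q=V^\top Nq$. Replacing $U^\top Pp$ by $\tilde p$, and $\operatorname{polar}(G)$ by $O$, costs at most $C\log\lambda/d\le\varepsilon\gamma$.

In the locked case, $W^\top u=\|W\theta\|\theta+QW^\top u$ and $\rho\le\|WQ\|$. Hence $\rho v/\|W\theta\|$ is within $3\nu_0$ of $v_0$. For $s\le\lambda^2$,
$$\|\Psi_s^{1/2}v_0\|^2\ge\tfrac12\lambda^{-6}\|(I-J)v_0\|^2\ge\tfrac14\lambda^{-6}\gamma .$$
The unit vectors along $\Psi_s^{1/2}v$ and $\Psi_s^{1/2}v_0$ thus differ by at most $C\nu_0\lambda^3\gamma^{-1/2}$. Replacing $v$ by $v_0$ changes $\Xi$ by at most $C\kappa\nu_0\lambda^3\gamma^{-1/2}\log\lambda\le C\kappa\varepsilon\gamma$.

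Write $\Xi_0=\Xi(\tilde p,v_0)$ in the locked case and $\Xi_0=0$ in the free case. Bounding each product in Theorem 1 by a weighted sum of squares gives
$$p^\top(PO-\gamma A\Lambda)Nq\le\sum_{i=1}^B\xi_i+\frac{C\,\Xi_0^2}{\varepsilon\kappa}+C\kappa\varepsilon\gamma, \tag{5}$$
where
$$\xi_i=\operatorname{sgn}(r_i)\tilde p_i\hat q_i-\frac{p^\top A\Lambda Nq}{d}+C\Bigl(\varepsilon+\frac{J_i}{\varepsilon}\Bigr)\Bigl(\frac{\tilde p_i^2}{\kappa}+\kappa\hat q_i^2\Bigr).$$

**Step 4: Concentration.** We bound the right side of (5) without conditioning on the good event. Given $\mathcal F_t$, the $\xi_i$ are independent. The variables $\tilde p_i/\kappa$ and $\hat q_i$ are centered Gaussians of variance at most $1/d$. By (2), the first two terms of $\xi_i$ have total mean zero. Cauchy–Schwarz and $\mathbb EJ_i\le\varepsilon^4$ give
$$\mathbb E[\xi_i\mid\mathcal F_t]\le C\kappa\varepsilon/d,\qquad\|\xi_i\|_{\psi_1}\le C\kappa/(\varepsilon d).$$

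In the locked case $A\theta=0$, so the Gaussian vector $\tilde p$ is independent of $(D,v_0)$. The vector $\Psi_sv_0/\|\Psi_s^{1/2}v_0\|$ has norm at most one. The triangle inequality therefore gives $\|\Xi_0\|_{\psi_2}\le C\kappa\log\lambda/\sqrt d$, and hence
$$\|\Xi_0^2/(\varepsilon\kappa)\|_{\psi_1}\le C\kappa/(\varepsilon^2d)\le\kappa\varepsilon\gamma .$$

Let $X_t$ be the right side of (5) for $t<\tau$, and zero afterwards. Take $a=c\varepsilon^3d/\kappa$. The exponential-moment bound and Cauchy–Schwarz give
$$\mathbb E[e^{aX_t}\mid\mathcal F_t]\le e^{Ca\kappa\varepsilon\gamma}.$$
By the maximal inequality for nonnegative supermartingales, all partial sums of the $X_t$ are at most $C\kappa\varepsilon\gamma T+5d/a$, except with probability $e^{-5d}$. A union bound over the at most $81^d$ pairs $(p,q)$ in a net completes the proof. ∎

### B.2 Proof of Theorem 2

**Part I: Locking.** Measure matrices in units of $\varrho$. With probability at least $1-Ce^{-cd}$, we have $\|W_0\|\le3$, and both $\rho(W_0)$ and $\|W_0\theta\|$ lie in $[0.9,1.1]$.

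The matrix $H=I+\gamma h\Lambda$ has eigenvalue $\mu_0=1+\gamma h\beta_0$ on $\theta^\perp$ and eigenvalue $\mu_1=\mu_0+\gamma h\beta>\mu_0$ on $\theta$. Put $R_t=(\mu_1/\mu_0)^t$, and let $T_1$ be the first time at which $R_t\ge R$. Then $R_{T_1}\le2R$ and $\gamma hT_1\le C\log R$, so $T_1\le CR^{31}$.

Let $Y_t=W_tH^{-t}$, so that
$$\mu_0^{-t}W_t=Y_t+(R_t-1)Y_t\theta\theta^\top. \tag{6}$$
Let $\tau$ be the first time at which $\|Y_t-W_0\|>1/R$, capped at $T_1$. For $t<\tau$, the matrix in (6) has $\rho$-value in $[1/2,2]$ and operator norm at most $3R$. In the original units, $\|W_t\|\le R^C\varrho$. For $R\le d^c$ with $c$ small, the free case of Lemma 1 therefore applies with $\kappa=6R$.

Since $\eta_tA_t=hW_t$,
$$Y_{t+1}-Y_t=(O_t-\gamma A_t\Lambda)\,\eta_tH^{-t-1},\qquad\|\eta_tH^{-t-1}\|\le4h .$$
The lemma gives, for all $t\le\tau$,
$$\|Y_t-W_0\|\le ChR(\varepsilon\gamma T_1+\varepsilon^{-3})\le CR\varepsilon\log R\le1/R .$$
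Hence $\tau=T_1$, and the bound holds at that time.

Write $\bar W=W_{T_1}$, $\bar u=\bar W\theta/\|\bar W\theta\|$ and $\bar Z=(I-\bar u\bar u^\top)\bar W$. Equation (6) yields
$$\nu(\bar W)\le4/R,\qquad\|\bar u-u_\star\|\le3/R,\qquad\|\bar Z\|\le5\rho(\bar Z). \tag{7}$$
For the last bound, $\bar Z$ is a multiple of $(I-\bar u\bar u^\top)Y_{T_1}Q$. That matrix has operator norm at most $3.1$ and $\rho$-value at least $0.8-C/\sqrt d$.

**Part II: Escape.** Restart the clock, use the Phase II parameters, and measure matrices in units of $\|\bar W\theta\|$. Set
$$\delta_*=(\log d)^{-2},\qquad T_2=\Bigl\lceil\frac{\log d}{|\beta_0|\gamma h}\Bigr\rceil.$$
Choose $R\ge200T_2/\nu_0$. The right side does not depend on $R$ and is bounded by a fixed power of $\log d$.

Use the locked definitions of $P_t,Z_t,A_t$, and put
$$h_t=\frac{\eta_t}{\rho(Z_t)},\qquad\pi_t=\prod_{j<t}(1+\gamma\beta_0h_j),\qquad Y_t=\frac{Z_t}{\pi_t}.$$
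Let $\tau$ be the first time at which $\|Z_t\|_F\le\delta_*$ or $\|Y_t-\bar Z\|>\rho(\bar Z)/2$, capped at $T_2$.

**Step 1: The Spike Stays in Place.** We show by induction that
$$\|W_t-\bar W\|\le16t/R\le\nu_0/10\qquad(t\le\tau). \tag{8}$$
Suppose this holds up to some $t<\tau$. Then $\|W_t\|\le2$ and $\rho(Z_t)\le\rho(W_t)\le\rho(Z_t)+2/\sqrt d$. Since $\|Z_t\|_F>\delta_*$,
$$h\le h_t\le3h/\delta_* .$$
All factors of $\pi_{t+1}$ therefore lie in $[1/2,1]$. By (7), $\rho(Z_t)\le\frac32\rho(\bar Z)\le6/R$, so $\rho(W_t)\le8/R$. The next step has norm at most $16/R$, which proves (8).

By (7) and (8), $\nu\le\nu_0$ along every segment between consecutive iterates up to time $\tau$. For $t<\tau$ we also have
$$\|A_t\|=\|Y_t\|/\rho(Y_t)\le11,\qquad \|W_t\|/\rho(Z_t)\le2\sqrt d/\delta_*\le d .$$
In the original units, $\|W_t\|\le2R^C\varrho\le d^{-3K-3}$. The locked case of Lemma 1 thus applies with $\kappa=11$.

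**Step 2: The Bulk Contracts.** Differentiate $u=W\theta/\|W\theta\|$ and $Z=W-uu^\top W$ in a direction $E$. We get $\dot u=PE\theta/\|W\theta\|$ and
$$\dot Z=PEQ-\dot u\,u^\top WQ-u\,\dot u^\top WQ .$$
Each of the last two terms has norm at most $\nu_0\|E\|$. During one step, $P$ changes by at most $C\nu_0$. Integrating along the step gives, in operator norm,
$$Z_{t+1}=Z_t+\eta_tP_tO_tQ+O(\nu_0\eta_t).$$
Since $A_t\theta=0$, we have $A_t\Lambda Q=\beta_0A_t$. Therefore
$$Y_{t+1}-Y_t=\frac{\eta_t}{\pi_{t+1}}\Bigl[(P_tO_t-\gamma A_t\Lambda)Q+O(\nu_0)\Bigr],\qquad\frac{\eta_t}{\pi_{t+1}}\le\frac{9h}{\delta_*}\rho(\bar Z).$$
The prefactor is $\mathcal F_t$-measurable, and $\nu_0\le\varepsilon\gamma$. Lemma 1 gives, for $t\le\tau$,
$$\frac{\|Y_t-\bar Z\|}{\rho(\bar Z)}\le\frac{Ch}{\delta_*}(\varepsilon\gamma T_2+\varepsilon^{-3})\le\frac{C\varepsilon\log d}{\delta_*}\le\frac12,$$
provided that the constant in $\varepsilon=c(\log d)^{-3}$ is small.

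The second stopping condition therefore never occurs. If $\tau=T_2$, then $\pi_\tau\le e^{-\gamma|\beta_0|hT_2}\le1/d$, so $\|Z_\tau\|_F\le C/\sqrt d$. In every case, $\|Z_\tau\|_F\le\delta_*$.

**Step 3: Individual Neurons Align.** Decompose
$$W_\tau=W_\tau\theta\theta^\top+u_\tau u_\tau^\top W_\tau Q+Z_\tau .$$
By (7) and (8), $\|W_\tau-u_\star\theta^\top\|_F\le2\delta_*$. Normalizing $W_\tau$ at most doubles this distance.

Let $e_j$ be row $j$ of $W_\tau-u_\star\theta^\top$. The squared sine of the angle between $w_j$ and $\theta$ is at most $\|e_j\|^2/u_{\star j}^2$. The vector $u_\star$ is uniform on the sphere. With probability at least $1-C/d$, at most a fraction $C/\log d$ of its coordinates have size below $1/(\sqrt d\log d)$. Hence
$$1-\operatorname{Align}(W_\tau)\le\frac{C}{\log d}+4\delta_*^2\log^2d\le\frac{C}{\log d}.$$
Finally, $T_1+T_2\le(\log d)^C$, and each batch has at most $d$ samples. ∎

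### B.3 Proof of Corollary 1

The function $F(b)=\mathbb E[\mathbf 1\{y>b\}(z^2-1)]$ is right-continuous. It vanishes identically only if $\mathbb E[z^2\mid y]=1$ almost surely. It therefore has a fixed nonzero sign on some interval. Choose $\pm\sigma$ so that $\omega$ is this sign. Then $\beta(b_1)=2\omega F(b_1)>0$ at every non-atom $b_1$ of that interval. Also $\beta_0(b_2)<0$ whenever $\omega b_2$ is large enough.

The distribution function of $y$ is differentiable at almost every $b$. At such a point, $\mathbb P(|y-b|<1/\lambda)\le C/\lambda$. Markov's inequality bounds the upper tail, so the range condition holds.

If $y=g(z)$ for a nonconstant polynomial $g$, choose $\omega$ so that $\omega g$ is unbounded above. Choose a differentiability point $b$ with $\omega b>\max_{|z|\le1}\omega g(z)$. The event $\{r>0\}$ has positive probability and lies in $\{|z|>1\}$, which has probability below $1/2$. Thus $\beta(b)>0$ and $\beta_0(b)<0$. ∎

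## C Proof of Theorem 3: Neuron-Wise Trapping

Constants here may depend on $k$. We may assume $(1+\ell)(T+1)\le c\varphi d$, since the bound is otherwise trivial. Fix the seed and one neuron, with weights $w_t$ and gradient rows $g_t$. Let $m_t$ be the cosine of the angle between $w_t$ and $\theta$, and let $\tau=\inf\{t:m_t^2\ge\varphi\}$. It suffices to prove
$$\mathbb P(\tau\le T)\le C(1+\ell)(T+1)/(\varphi d) \tag{9}$$
and then average over neurons.

**Step 1: One Gradient Row.** Condition on $\theta$ and the past, and drop the index $t$. Put $\hat w=w/\|w\|$, and write $\theta=m\hat w+\sqrt{1-m^2}\,\theta'$ with $\theta'$ a unit vector orthogonal to $\hat w$. Let $\psi$ be the function $\sigma'(\|w\|\,\cdot)$, normalized in Gaussian $L^2$. Put
$$a_i=(y_i-b)\,\psi(\hat w^\top x_i),\qquad\zeta_i=\theta'^\top x_i,\qquad S=\frac{\sum_ia_i\zeta_i}{\|a\|}.$$
If $w$, the unnormalized $\psi$ or $a$ vanishes, then $g=0$ and we set $S=0$. Otherwise $g$ is a multiple of
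$$S'\hat w+S\theta'+n \tag{10}$$
for a scalar $S'$, where $n$ is standard Gaussian on $\{\hat w,\theta'\}^\perp$.

Let $c_j$ and $\psi_j$ be the orthonormal Hermite coefficients of $\mathbb E[y\mid z]$ and $\psi$. Gaussian integration by parts, term by term, gives
$$\mathbb E[a_i\zeta_i]=\sum_{j\ge k}c_j\psi_{j-1}\sqrt{j(1-m^2)}\;m^{j-1}.$$
Since $j(1-m^2)m^{2(j-k)}\le k+1$, this is at most $C|m|^{k-1}$ in absolute value. Hölder's inequality gives $\mathbb E[a_i^2\zeta_i^2]\le C$.

The Paley–Zygmund inequality for $\psi^2$ and the range condition give $\mathbb P(a_i^2\ge c)\ge c$. For a batch of size $B'\le B$, Chernoff's bound then gives $\|a\|^2\ge cB'$ outside an event of probability $e^{-cB'}$. On that exceptional event, use $S^2\le\sum_i\zeta_i^2$ and Cauchy–Schwarz. We conclude that
$$\mathbb E[S^2\mid\theta,\text{past}]\le C(1+Bm^{2(k-1)}).$$
Because $B\varphi^{k-1}\le1$,
$$\mathbb E\sum_{t<\min(\tau,T)}S_t^2\le CT. \tag{11}$$

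**Step 2: The Unseen Part of $\theta$ Stays Uniform.** Fix one of the $2^{\ell T}$ message sequences, and run the neuron with those messages on the same data. Reveal the vectors $w_0,g_0,w_1,\dots,w_T$ in order. At each stage let $\mathcal V$ be their span, and reveal $\Pi_{\mathcal V}\theta$ as well. We claim that, given everything revealed, $\theta-\Pi_{\mathcal V}\theta$ is uniform on a sphere in $\mathcal V^\perp$.

A new $w_t$ is determined by the revealed information. Adding it exposes at most one coordinate of a uniform vector, which preserves the claim.

When $g_t$ is added, $w_t$ already lies in $\mathcal V$. The batch is fresh and Gaussian, so the conditional joint law of $(\theta,g_t)$ is invariant under all orthogonal maps that fix $\mathcal V$ pointwise. Given $g_t$, the law of $\theta$ remains invariant under those maps that also fix $g_t$. This again preserves the claim.

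**Step 3: Growth of the Seen Part.** Let $\Phi=d\|\Pi_{\mathcal V}\theta\|^2$. The space $(\mathcal V+\mathbb R\theta)^\perp$ always has dimension at least $d/2$.

Let $X_t$ be the increase of $\Phi$ when $w_t$ is added. The even moments of a spherical coordinate are at most those of a Gaussian with the same variance. By Step 2, $\mathbb E[e^{X_t/8}\mid\text{revealed}]\le\sqrt2$. Hence
$$\mathbb P\Bigl(\sum_{t\le T}X_t\ge\varphi d/3\Bigr)\le2^{(T+1)/2}e^{-\varphi d/24}. \tag{12}$$

When $g_t$ is added, let $e_t$ be the unit vector along $\Pi_{\mathcal V^\perp}\theta$. If this projection or $g_t$ is zero, then $\Phi$ does not change and we omit the step. Otherwise the increase is at most $d(e_t^\top g_t)^2/\|\Pi_{\mathcal V^\perp}g_t\|^2$.

Except with probability $e^{-cd}$, the vector $n_t$ in (10) has squared norm at least $d/4$ on $(\mathcal V+\mathbb R\theta)^\perp$. Since $e_t\perp w_t$, the increase is then at most
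$$8S_t^2+8(e_t^\top n_t)^2 .$$
Given $\theta$ and the past, $e_t^\top n_t$ is a centered Gaussian of variance at most one. Thus
$$\mathbb P\Bigl(8\sum_{t<T}(e_t^\top n_t)^2\ge\varphi d/3\Bigr)\le2^{T/2}e^{-\varphi d/96}. \tag{13}$$

**Step 4: Final Assembly.** The actual run coincides with the run for one fixed message sequence. If $\tau\le T$, then $\Phi\ge\varphi d$ once $w_\tau$ has been added. So either $8\sum_{t<\tau}S_t^2\ge\varphi d/3$ in the actual run, or an exceptional event of Step 3 occurs for some message sequence. By (11)–(13),
$$\mathbb P(\tau\le T)\le\frac{CT}{\varphi d}+2^{\ell T}\Bigl(2^{(T+3)/2}e^{-\varphi d/96}+Te^{-cd}\Bigr).$$
Since $(1+\ell)(T+1)\le c\varphi d$ with $c$ small, the second term is at most $Ce^{-c\varphi d}\le C/(\varphi d)$. This proves (9).

For the last statement of the theorem, take $\varphi=d^{-1/(k-1)}$. Escape by time $T$ with probability at least $1/2$ forces $\mathbb E\max_{t\le T}\operatorname{Align}(W_t)\ge1/4$, which gives the stated bound on $T$. ∎
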